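# Exponential gains and exponential losses from local exchange in a distributed particle filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the local exchange particle filter, in which each of $m$ groups of $M$ particles passes $\theta$ particles to a neighbour, with $m$ independent particle filters. At a fixed time $n$ we find the exact worst-case ratio of variances, over all hidden Markov models, for any two doubly stochastic interaction matrices. It follows that no such matrix improves on another for all models. Local exchange can multiply the asymptotic variance by a factor of order $n^{-1/2}e^{Hn}$, where $H=\log(M/(M-1))$, and by no more. For $M\ge3$, strongly mixing models and stationary ergodic observations, we determine the closure of the set of possible exponential growth rates of the asymptotic variance. Every ranking of the values $\theta=0,\dots,\lfloor M/2\rfloor$ occurs, even with observations drawn from the model. Finally, for each $M\ge2$ and small $\eta>0$ we construct a strongly mixing model with periodic observations in which independent filters are accurate up to time $n$ once $m\gg e^{\eta n}$, while local exchange has time-averaged error of order one for all large $m\le e^{(H-\eta)n}$.

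*Keywords:* hidden Markov model, particle filter, local exchange, asymptotic variance, variance ordering, Lyapunov exponent

## 1. Introduction

Particle filters approximate the filtering distributions of a hidden Markov model (HMM) by weighted samples. Resampling keeps the approximation accurate over long periods, but it makes all the particles interact, which is expensive on a parallel computer. The cheapest alternative is to run $m$ independent bootstrap particle filters (IBPF) with $M$ particles each and pool their weighted output. The local exchange particle filter (LEPF) of Bolić, Djurić and Hong [1] instead places the $m$ groups on a ring, and each group passes $\theta$ particles to a neighbour at every step.

Heine and Whiteley [2] proved a central limit theorem for both algorithms as $m\to\infty$ with $M$ fixed, and showed that both asymptotic variances can grow exponentially in time. For a model with independent hidden states, their numerical evaluations indicate that the LEPF is better by an exponentially growing factor and that $\theta=M/2$ is best. They closed with two questions. How can the benefit of exchange be maximised over interaction matrices? And how can the growth rate of the variance be described when the observations are stationary?

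Other work mostly gives sufficient conditions for interaction to stabilise a filter. These involve the effective sample size [3], a spectral gap [4], butterfly communication [5], or a hypothesis on the group weights [6]. An exponential advantage of a butterfly scheme over the IBPF is shown in [7]. In the other direction, Vergé et al. [8] show that an extra selection step between groups adds a term to the asymptotic variance. The LEPF has no such step: it makes the same number of random draws as the IBPF. The variance orderings of [9] come from changing the Feynman–Kac model rather than the interaction. We know of no earlier example in which the LEPF loses to the IBPF, and no sharp bound on what it can gain.

Section 2 introduces the algorithms and writes the variance as a positive combination of probabilities of collision patterns. Section 3 shows that a suitable model isolates any one pattern. This gives Theorem 1, an exact formula for the worst-case variance ratio of two doubly stochastic interaction matrices. In particular, the first question of [2] has no answer that is independent of the model.

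The extremal models of Section 3 depend on the time horizon. In Section 4 the model is fixed and strongly mixing, the observations are stationary and ergodic, and $M\ge3$. Theorem 2 shows that the growth rates exist and characterises, up to closure, the values they can take jointly over $\theta$. For example, the rate of the IBPF can be arbitrarily close to zero while that of the LEPF is arbitrarily close to
$$H:=\log\frac{M}{M-1}.$$

A large variance might be caused by rare events alone. Theorem 3 in Section 5 gives a strongly mixing model, with periodic observations, in which the same exponential loss appears in typical runs. Section 6 proves that $\theta=\lfloor M/2\rfloor$ is indeed optimal in the independent-state model of [2], and discusses the scope of the results.

Several ingredients are taken from earlier work. The second moment formula is Lemma 4 of [2], which builds on Cérou, Del Moral and Guyader [10]. Expansions over collision patterns are also used in [11]. The random walk in the proof of Lemma 2 is that of [2, Section 5.3]. Second moment growth rates for a single filter with stationary observations were studied in [12]. The fractional moment method of Section 5 is standard for directed polymers; see [13]. The contributions here are the constructions and the sharp comparisons they yield.

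### Notation

Time intervals such as $[s,t)$ are sets of integers, and $[N]=\{1,\dots,N\}$. The *gaps* of a finite set of integers are the differences between its consecutive elements. We write $\mathbb I$ for an indicator, $\mathbf 1$ for the constant function one, and $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$. Test functions $\varphi$ are bounded and measurable. The constant $C$ may change from line to line and never depends on $n$ or $m$.

## 2. Filtering framework and collision patterns

### 2.1. The algorithms

The signal is a Markov chain on a Polish space $\mathbb X$ with initial law $\pi_0$ and kernel $f$. Observations have conditional density $g(x,\cdot)$. Given observations $(y_n)$, the potentials $g_n=g(\cdot,y_n)$ are assumed bounded and strictly positive. Put
$$Q_n(x,dx')=g_{n-1}(x)f(x,dx'),\qquad Q_{t,n}=Q_{t+1}\cdots Q_n,\qquad \gamma_n=\pi_0Q_{0,n}.$$
The prediction filter is $\pi_n=\gamma_n/\gamma_n(\mathbf 1)$. As in [2], the strong mixing condition is that, for some finite $\delta,\epsilon$,
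$$g(x,y)\le\delta\, g(x',y),\qquad f(x,\cdot)\le\epsilon f(x',\cdot)\qquad\text{for all }x,x',y. \tag{1}$$

We call an HMM *positive* if its state and observation spaces are finite and all entries of $\pi_0,f,g$ are positive. Such a model satisfies (1). Multiplying a potential by a constant changes none of the normalised quantities below. Hence any finite list of positive potentials on a finite space comes from a positive observation density: scale the potentials down, assign one symbol to each, and put the remaining mass on an extra symbol.

Let $\alpha$ be a doubly stochastic $N\times N$ matrix. The $\alpha$SMC algorithm of [3] starts from weights $W_0^i=1$ and independent particles $\zeta_0^i\sim\pi_0$. At time $n\ge1$ it does the following, independently for each $i\in[N]$:

1. Set $W_n^i=\sum_j\alpha^{ij}W_{n-1}^jg_{n-1}(\zeta_{n-1}^j)$.
2. Choose a parent $j$ with probability proportional to the $j$th term of this sum.
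3. Draw $\zeta_n^i\sim f(\zeta_{n-1}^j,\cdot)$.

Define
$$\overline\Gamma_n^N=\frac1{N\gamma_n(\mathbf 1)}\sum_iW_n^i\delta_{\zeta_n^i},\qquad Z_n^N=\overline\Gamma_n^N(\mathbf 1),\qquad \pi_n^N=\overline\Gamma_n^N/Z_n^N.$$
Thus $Z_n^N$ is the likelihood estimate divided by the true likelihood. Double stochasticity gives $\mathbb E\,\overline\Gamma_n^N(\varphi)=\pi_n(\varphi)$. We write
$$V_n(\alpha,\varphi)=N\operatorname{Var}\overline\Gamma_n^N(\varphi),\qquad\overline\varphi=\varphi-\pi_n(\varphi).$$

Now let $N=Mm$ with $M\ge2$, and let $G_k=\{(k-1)M+1,\dots,kM\}$ be the $k$th group, with $k$ read modulo $m$. For $0\le\theta<M$ set
$$\alpha_\theta^{ij}=M^{-1}\,\mathbb I[\,j\in G_k+\theta \bmod N\,],\qquad i\in G_k.$$
The case $\theta=0$ is the IBPF and $\theta\ge1$ is the LEPF. By [2, Theorem 1 and Proposition 3], the limit
$$\sigma_n^2(\theta)=\lim_{m\to\infty}V_n(\alpha_\theta,\overline\varphi)$$
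exists. When it is positive, $\sqrt N(\pi_n^N(\varphi)-\pi_n(\varphi))$ converges in law to $\mathcal N(0,\sigma_n^2(\theta))$.

### 2.2. A positive decomposition of the variance

Given a set of times $A$, define a pair $(X,X')$ as follows. The two coordinates start from $\pi_0$ and move with $f$, using independent draws. At each time $t\in A$, the value drawn for $X'_t$ is discarded and replaced by $X_t$. Put
$$\Phi_n^\varphi(A)=\mathbb E\Big[\varphi(X_n)\varphi(X_n')\prod_{t<n}g_t(X_t)g_t(X'_t)\Big],\qquad F_n^\varphi(A)=\frac{\Phi_n^\varphi(A)}{\gamma_n(\mathbf 1)^2}.$$
Let $I,J$ be independent Markov chains with transition matrix $\alpha$, run backwards in time from uniform $I_n,J_n$. Lemma 4 of [2] states that
$$\mathbb E\big[\overline\Gamma_n^N(\varphi)^2\big]=\mathbb E\big[F_n^\varphi(S)\big],\qquad S=\{t\in[0,n]:I_t=J_t\}. \tag{2}$$
We call the elements of $S$ *collisions*. Let $P_\alpha^t$ be the law of $S\cap[0,t)$ when the chains start at time $t$ from a common uniform index.

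**Lemma 1.** *For $t\le n$ and $A\subset[0,t)$, the difference $\Delta_t(A)=F_n^\varphi(A\cup\{t\})-F_n^\varphi(A)$ is non-negative, and*
$$V_n(\alpha,\varphi)=\sum_{t=0}^n\ \sum_{A\subset[0,t)}P_\alpha^t(A)\,\Delta_t(A). \tag{3}$$

*Proof.* Let $h=Q_{t,n}\varphi$, let $s=\max A$, and let
$$\mu(dx)=\mathbb E\Big[\mathbb I[X_s\in dx]\prod_{p<s}g_p(X_p)g_p(X_p')\Big].$$
Since $X_s=X'_s$,
$$\Phi_n^\varphi(A)=\mu\big((Q_{s,t}h)^2\big),\qquad\Phi_n^\varphi(A\cup\{t\})=\mu\big(Q_{s,t}\mathbf 1\cdot Q_{s,t}(h^2)\big).$$
Writing $\nu_x$ for the normalisation of $Q_{s,t}(x,\cdot)$, we obtain
$$\gamma_n(\mathbf 1)^2\Delta_t(A)=\int\mu(dx)\,\big(Q_{s,t}\mathbf 1(x)\big)^2\operatorname{Var}_{\nu_x}(h)\ge0. \tag{4}$$
For $A=\emptyset$ the same formula holds with $\gamma_t$ in place of $Q_{s,t}(x,\cdot)$ and with $\mu$ of mass one.

Next, $F_n^\varphi(\emptyset)=\pi_n(\varphi)^2$, and
$$F_n^\varphi(S)-F_n^\varphi(\emptyset)=\sum_{t\in S}\Delta_t(S\cap[0,t)).$$
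The pair $(I_t,J_t)$ is uniform on $[N]^2$, so $\mathbb P(t\in S,\ S\cap[0,t)=A)=P_\alpha^t(A)/N$. Now apply (2). ∎

In particular, $F_n^{\mathbf 1}(A)\ge F_n^{\mathbf 1}(\emptyset)=1$ for every $A$.

**Remark 1.** If $\mathbb X$ is finite, then $\Phi_n^{\mathbf 1}(A)=\pi_0^{\otimes2}\mathbf Q_0\cdots\mathbf Q_{n-1}\mathbf 1$. Here the *pair matrix* $\mathbf Q_t$ has entry $g_t(x)g_t(x')f(x,z)f(x',z')$ from $(x,x')$ to $(z,z')$, with $x'$ replaced by $x$ when $t\in A$. Group consecutive factors in any way. Then $\Phi_n^{\mathbf 1}(A)$ is at most the product of their largest row sums. For any state $o$, it is at least $\pi_0(o)^2$ times the product of their diagonal entries at $(o,o)$.

### 2.3. Collision laws for the IBPF and LEPF

For $\alpha_\theta$ with $m>n$, the law $P^n_{\alpha_\theta}$ does not depend on $m$, and we write it as $P_\theta^n$. The rows of $\alpha_\theta$ depend only on the group and are translates of one another. The collisions therefore form a renewal process. Let $\tau_\theta(\ell)$ be its gap distribution on the infinite line, and let $\overline\tau_\theta(\ell)$ be the probability that a gap exceeds $\ell$. If $A\cup\{n\}$ has minimum $\ell_0$ and gaps $\ell_1,\dots,\ell_k$, then
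$$P_\theta^n(A)=\overline\tau_\theta(\ell_0)\,\tau_\theta(\ell_1)\cdots\tau_\theta(\ell_k). \tag{5}$$
Put
$$r_\theta=\frac{2\theta(M-\theta)}{M(M-1)},$$
which is less than one when $M\ge3$. The next lemma is proved in the Appendix.

**Lemma 2.**

(i) *We have $\tau_\theta(1)=1/M$ and $\tau_\theta(\ell)\le\overline\tau_\theta(\ell-1)/M$. Equality holds for $\theta=0$, so $\overline\tau_0(\ell)=e^{-H\ell}$. Also $\overline\tau_\theta(\ell+\ell')\ge\overline\tau_\theta(\ell)\overline\tau_\theta(\ell')$.*

(ii) *We have $\tau_\theta(\ell)\ge(1-r_\theta)^{\ell-1}\tau_0(\ell)$, with equality at $\ell=2$. For $\theta\ge1$, $\tau_\theta=\tau_{M-\theta}$.*

(iii) *For $\theta\ge1$, $\overline\tau_\theta(n)\sim2\sqrt{\theta(M-\theta)/(\pi n)}$ as $n\to\infty$, and $\inf_{\ell\ge3}\ell^{3/2}\tau_\theta(\ell)>0$.*

## 3. Worst-case comparison at a fixed time

### 3.1. Statement of the result

Let $\mathcal R_n(\alpha,\alpha')$ be the supremum of $V_n(\alpha,\overline\varphi)/V_n(\alpha',\overline\varphi)$ over all HMMs, observation sequences and test functions for which the denominator is positive. For $M\ge3$ and $\theta\ge1$ define
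$$\widetilde H_\theta=\max_{\ell\ge1}\frac1\ell\log\frac{\tau_0(\ell)}{\tau_\theta(\ell)}.$$
By Lemma 2 the terms tend to $-H$, the maximum is attained, and
$$\tfrac12\log\frac1{1-r_\theta}\le\widetilde H_\theta\le\log\frac1{1-r_\theta}. \tag{6}$$

**Theorem 1.** *Fix $n\ge1$.*

(a) *For any doubly stochastic matrices $\alpha,\alpha'$,*
$$\mathcal R_n(\alpha,\alpha')=\max_{A:\,P_\alpha^n(A)>0}\frac{P_\alpha^n(A)}{P_{\alpha'}^n(A)}\in[1,\infty].$$
*The supremum is unchanged if only positive HMMs are allowed. If $\mathcal R_n(\alpha,\alpha')=1$, then $V_n(\alpha,\varphi)=V_n(\alpha',\varphi)$ for every model and every $\varphi$.*

(b) *For $1\le\theta<M$, the supremum of $\sigma_n^2(\theta)/\sigma_n^2(0)$ is*
$$\overline\tau_\theta(n)\,e^{Hn}\ \sim\ 2\sqrt{\frac{\theta(M-\theta)}{\pi n}}\Big(\frac M{M-1}\Big)^n\qquad(n\to\infty).$$

(c) *For $M\ge3$ and $1\le\theta<M$, the supremum of $\sigma_n^2(0)/\sigma_n^2(\theta)$ is at most $e^{\widetilde H_\theta n}$. Equality holds whenever $n$ is a multiple of a maximiser in the definition of $\widetilde H_\theta$.*

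### 3.2. Isolating a pattern and the proof of Theorem 1

**Lemma 3.** *Let $\mathcal I$ be a finite time interval, let $A^*\subset\mathcal I$ contain $\max\mathcal I$, and let $\eta>0$. There is a time-inhomogeneous finite-state chain indexed by $\mathcal I$, with potentials taking values in $[0,1]$, such that $\Phi(A)=\mathbb E\prod_{t\in\mathcal I}g_t(X_t)g_t(X'_t)$ is positive for every $A\subset\mathcal I$ and*
$$\Phi(A)\le\eta\,\Phi(A^*)\qquad\text{for }A\neq A^*.$$

*Proof.* Split $\mathcal I$ into consecutive blocks whose last points are the elements of $A^*$. At the start of each block the chain draws a fresh state, which it keeps throughout the block. The expectation then factorises over blocks. Fix $c>1$.

On a block $\{t\}$ of length one, draw $x\in\{0,1\}$ with $\mathbb P(x=1)=1/c$ and set $g_t(x)=cx$. The block contributes $c$ if $t\in A$, and $1$ otherwise.

On a longer block ending at $t$, draw a fair sign $x$. Set $g_{t-1}(x)=e^{bx}$ and $g_t(x)=e^{-bx}$, where $\cosh^2b=c$, and set the other potentials to one. The two factors along $X$ cancel. Those along $X'$ also cancel, unless $t$ is the only point of $A$ in the block. In that case they equal $e^{bx'}e^{-bx}$ for independent signs $x,x'$, which has mean $c$.

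Thus $\Phi(A)=c^k$, where $k$ counts the blocks that meet $A$ exactly in their last point. Only $A=A^*$ makes every block count. Take $c\ge1/\eta$ and rescale the potentials into $[0,1]$. ∎

*Proof of Theorem 1.* (a) Let $R$ be the maximum in the statement. For $t\le n$, the law $P_\alpha^t$ is a shifted marginal of $P_\alpha^n$. So if $R<\infty$, then $P_\alpha^t\le RP_{\alpha'}^t$, and Lemma 1 gives
$$V_n(\alpha,\varphi)\le R\,V_n(\alpha',\varphi)\qquad\text{for all }\varphi. \tag{7}$$
If $R=1$, the two probability laws coincide, and so do the variances.

For the lower bound, take a maximising set $A_0$ and apply Lemma 3 with $\mathcal I=[0,n]$ and $A^*=A_0\cup\{n\}$. Append an independent fair sign $\xi$ to the state at time $n$, and put $\varphi(x,\xi)=g_n(x)\xi$. Then $\pi_n(\varphi)=0$ and $\Phi_n^\varphi(A)=\mathbb I[n\in A]\Phi(A)$. By (3),
$$\frac{V_n(\alpha,\overline\varphi)}{V_n(\alpha',\overline\varphi)}=\frac{\sum_AP_\alpha^n(A)\Phi(A\cup\{n\})}{\sum_AP_{\alpha'}^n(A)\Phi(A\cup\{n\})}\longrightarrow R\qquad(\eta\to0).$$
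Including time in the state makes the chain homogeneous. The right side of (3), with test function $\overline\varphi$, is continuous in the entries of $\pi_0,f,g_t$ wherever $\gamma_n(\mathbf 1)>0$. We may therefore make all these entries positive with an arbitrarily small change in the ratio.

(b) Take $m>n$ and put $R(\ell)=\overline\tau_\theta(\ell)/\overline\tau_0(\ell)$. By Lemma 2(i), this function is non-decreasing and supermultiplicative, and
$$\tau_\theta(\ell)/\tau_0(\ell)\le R(\ell-1)\le R(\ell). \tag{8}$$
Hence (5) gives $P_\theta^n(A)/P_0^n(A)\le R(n)$, with equality for $A=\emptyset$. The asymptotic form is Lemma 2(iii).

(c) Since $R(\ell_0)\ge1$, (5) gives $P_0^n(A)/P_\theta^n(A)\le e^{\widetilde H_\theta n}$. If a maximiser $\ell$ divides $n$, equality holds for $A=\{0,\ell,\dots,n-\ell\}$. ∎

**Remark 2.** Suppose that every entry of $\alpha$ is at most $1/M$. This covers any fixed permutation of particles between groups of size $M$, on any network. Each collision then has conditional probability at most $1/M$, so $P_\alpha^n(A)\le M^{-|A|}\le e^{Hn}P_0^n(A)$. By (7),
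$$V_n(\alpha,\varphi)\le e^{Hn}V_n(\alpha_0,\varphi).$$
Exchanging a single particle on a ring already attains this exponent.

## 4. Growth rates of the asymptotic variance

### 4.1. Statement of the result

Let $M\ge3$. Since $\tau_\theta=\tau_{M-\theta}$, it suffices to consider $\theta\in\Theta=\{0,\dots,\lfloor M/2\rfloor\}$. Let $\mathcal K\subset\mathbb R^\Theta$ be the closed convex hull of the vectors
$$v(\ell)=\big(\ell^{-1}\log\tau_\theta(\ell)\big)_{\theta\in\Theta},\qquad\ell\ge1.$$
It is compact by Lemma 2(ii). Let $\mathcal L$ be the set of $\lambda\in[0,\infty)^\Theta$ such that, for each $a\in\Theta$, some $v\in\mathcal K$ satisfies
$$\lambda_b-\lambda_a\ge v_b-v_a\qquad\text{for all }b\in\Theta. \tag{9}$$

**Theorem 2.** *Let $M\ge3$.*

(a) *Assume (1), let the observations be stationary and ergodic, and suppose $\varphi$ is not $f(x,\cdot)$-almost surely constant. Then*
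$$\Lambda_\theta=\lim_{n\to\infty}n^{-1}\log\sigma_n^2(\theta)$$
*exists almost surely. It is deterministic and does not depend on $\varphi$. Moreover $\Lambda=(\Lambda_\theta)_{\theta\in\Theta}$ belongs to $\mathcal L$.*

(b) *Every $\lambda\in\mathcal L$ is a limit of vectors $\Lambda$ arising from positive stationary HMMs with observations drawn from the model itself.*

**Corollary 1.** *Let $M\ge3$. The following hold both for the class of models in (a) and for the smaller class in (b).*

(i) *For $\theta\ge1$, the closure of the set of attainable pairs $(\Lambda_0,\Lambda_\theta)$ is*
$$\{(x,y)\in[0,\infty)^2:\ -\widetilde H_\theta\le y-x\le H\}.$$

(ii) *Every strict ordering of $\Lambda_0,\Lambda_1,\dots,\Lambda_{\lfloor M/2\rfloor}$ occurs.*

### 4.2. Proofs of Theorem 2 and Corollary 1

The required models are supplied by the following proposition, proved in Section 4.3.

**Proposition 1.** *Let $M\ge3$, $v^1,\dots,v^d\in\mathcal K$ and $c_1,\dots,c_d\in\mathbb R$. The vector with coordinates*
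$$\max\{0,\ c_1+v^1_\theta,\ \dots,\ c_d+v^d_\theta\}$$
*is a limit of vectors $\Lambda$ arising from models as in Theorem 2(b).*

We also need bounds that remove the test function. For any doubly stochastic $\alpha$, put
$$B_n=\sum_AP_\alpha^n(A)F_n^{\mathbf 1}(A)\ge1.$$

**Lemma 4.** *Under (1), for $n\ge1$ and any $x\in\mathbb X$,*
$$\epsilon^{-1}\operatorname{Var}_{f(x,\cdot)}(\varphi)\,B_n\le V_n(\alpha,\varphi)\le(\delta\epsilon)^2\|\varphi\|_\infty^2\sum_{t=0}^nB_t.$$

*Proof.* In (4) we have $\mu((Q_{s,t}\mathbf 1)^2)=\gamma_t(\mathbf 1)^2F_t^{\mathbf 1}(A)$. Condition (1) gives
$$\|h\|_\infty\le\delta\epsilon\|\varphi\|_\infty\,\pi_t(Q_{t,n}\mathbf 1)=\delta\epsilon\|\varphi\|_\infty\,\gamma_n(\mathbf 1)/\gamma_t(\mathbf 1),$$
which proves the upper bound. For the lower bound, keep only $t=n$ in (3). The probability measures in (4) are then mixtures of the $f(z,\cdot)$, so they dominate $\epsilon^{-1}f(x,\cdot)$. ∎

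*Proof of Theorem 2.* (a) For $A\subset[s,t)$, let $F_{s,t}(A)$ be $F^{\mathbf 1}_{t-s}(A-s)$ computed with initial law $\pi_0$ and observations $y_s,\dots,y_{t-1}$.

By (1), the conditional expectation of $\prod_{t\le p<u}g_p(X_p)g_p(X'_p)$, given the pair at time $t$, varies with that pair by a factor of at most $(\delta\epsilon)^2$. Apply this to both $A$ and $\emptyset$. With $C_0=(\delta\epsilon)^4$ we get
$$C_0^{-1}\le\frac{F_{s,u}(A)}{F_{s,t}(A\cap[s,t))\,F_{t,u}(A\cap[t,u))}\le C_0. \tag{10}$$
Define
$$\widetilde B_{s,t}=\sum_{A\ni s}P_\theta^{t-s}(A-s)F_{s,t}(A),\qquad\widetilde B_{t,t}=1.$$
Keeping only sets that contain $t$, and using (5) and (10), gives $\widetilde B_{s,u}\ge C_0^{-1}\widetilde B_{s,t}\widetilde B_{t,u}$. Also $M^{-n}\le\widetilde B_{0,n}\le\delta^{2n}$. Kingman's subadditive ergodic theorem [14] therefore applies to $-\log(\widetilde B_{s,t}/C_0)$. It shows that $n^{-1}\log\widetilde B_{0,n}$ has a deterministic almost sure limit $\Lambda_\theta$.

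Splitting according to $j=\min(A\cup\{n\})$ gives
$$\widetilde B_{0,n}\le B_n\le C_0\sum_{j=0}^n\overline\tau_\theta(j)\widetilde B_{j,n}.$$
For $j\ge1$ we have $\widetilde B_{0,j}\ge\tau_\theta(j)$, and hence $\widetilde B_{j,n}\le C_0\widetilde B_{0,n}/\tau_\theta(j)$. By Lemma 2, $\overline\tau_\theta(j)/\tau_\theta(j)=O(j)$. So $B_n\le Cn^2\widetilde B_{0,n}$, and $n^{-1}\log B_n\to\Lambda_\theta\ge0$. Lemma 4 gives the same limit for $n^{-1}\log\sigma_n^2(\theta)$.

To prove (9), group the terms of $\widetilde B_{0,n}$ by the multiset $\omega$ of gaps of $A\cup\{n\}$, which is a partition of $n$. Showing the dependence on $\theta$,
$$\widetilde B_{0,n}(\theta)=\sum_\omega w_n(\omega)\,e^{nv_\theta(\omega)},\qquad v(\omega)=\sum_{\ell\in\omega}\frac\ell n\,v(\ell)\in\mathcal K,$$
where $w_n(\omega)\ge0$ does not depend on $\theta$. There are $e^{O(\sqrt n)}$ partitions. If $\omega_n$ gives the largest term for $\theta=a$, then for all $b$,
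$$\widetilde B_{0,n}(b)\ge\widetilde B_{0,n}(a)\exp\big\{n(v_b(\omega_n)-v_a(\omega_n))-O(\sqrt n)\big\}.$$
Any limit point of $v(\omega_n)$ satisfies (9).

(b) For each $a\in\Theta$, let $v^a$ satisfy (9) and put $c_a=\lambda_a-v_a^a$. Then $c_a+v^a_b\le\lambda_b$, with equality for $b=a$. Apply Proposition 1. ∎

*Proof of Corollary 1.* (i) By (8) and Lemma 2(iii), the numbers $v_\theta(\ell)-v_0(\ell)$ are at most $H$ and tend to $H$. Their minimum is $-\widetilde H_\theta$. Hence
$$\{v_\theta-v_0:v\in\mathcal K\}=[-\widetilde H_\theta,H].$$
Necessity follows from (9) with $a=0$ and with $a=\theta$. Conversely, given $(x,y)$ in the stated set, choose $v\in\mathcal K$ with $v_\theta-v_0=y-x$. Apply Proposition 1 with $d=1$ and $c_1=x-v_0$.

(ii) By Lemma 2, the $\tau_\theta$, $\theta\in\Theta$, are distinct probability distributions. Fix $a$ and draw $\ell_1,\dots,\ell_k$ independently from $\tau_a$. For $b\ne a$,
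$$\mathbb E\prod_{i=1}^k\sqrt{\tau_b(\ell_i)/\tau_a(\ell_i)}=\Big(\sum_\ell\sqrt{\tau_a(\ell)\tau_b(\ell)}\Big)^k\longrightarrow0.$$
So some finite sequence satisfies $\prod_i\tau_b(\ell_i)<\prod_i\tau_a(\ell_i)$ for all $b\neq a$. The vector $v=\sum_i\ell_iv(\ell_i)/\sum_i\ell_i$ lies in $\mathcal K$ and has $v_b<v_a$ for all $b\ne a$. It follows that $\mathcal L$ contains a neighbourhood of $(1,\dots,1)$. Theorem 2(b) completes the proof. ∎

### 4.3. Construction of correctly specified models

*Proof of Proposition 1.* The signal will run in cycles. It usually follows a plain branch, and occasionally follows a branch that isolates one collision pattern.

*Step 1: the patterns.* For a finite set $A$, let $p_\theta(A)$ be the product of $\tau_\theta$ over its gaps. Fix $\eta>0$. For all large $L$ there are sets $A_1,\dots,A_d\subset[1,L)$, each containing $1$ and $L-1$, such that
$$|L^{-1}\log p_\theta(A_j)-v_\theta^j|\le\eta\qquad\text{for all }\theta,j. \tag{11}$$
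To obtain $A_j$, approximate $v^j$ by a finite convex combination $\sum_\ell\mu_\ell v(\ell)$. Use $\lfloor\mu_\ell(L-2)/\ell\rfloor$ gaps of length $\ell$, and fill the bounded remainder with gaps of length one. Fix such an $L$ and put
$$w_j=e^{c_jL},\qquad\Psi(A)=1+\sum_jw_j\,\mathbb I[A\setminus\{0\}=A_j],\quad A\subset[0,L).$$
Apply Lemma 3 on $[2,L)$ to each set $A_j\setminus\{1\}$, with tolerance $(2\sum_iw_i)^{-1}$. Call the resulting pair moment $\Phi_j$.

*Step 2: a cyclic model.* Let $\rho>0$ be small. Below, $O(\cdot)$ refers to $\rho\to0$ with the preceding choices fixed. Choose an integer $K=O(1/\rho)$ and numbers $b_j\in(0,1]$ such that
$$\rho Kb_j^2\,\Phi_j(A_j\setminus\{1\})=w_j.$$

The state records a phase, which cycles through $0,\dots,L-1$. Phase $0$ has a single state $o$, which emits the symbol $0$. From $o$ the signal enters branch $j$ with probability $\rho$ for each $j\in[d]$, and otherwise enters the plain branch. It remains on that branch until it returns to $o$.

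- The plain branch emits $(1,k)$ at phase $1$, with $k$ uniform on $[K]$. At phase $t\ge2$ it emits $t$.
- On branch $j$, the state at phase $1$ includes a uniform label $k\in[K]$, and emits $(1,k)$ with probability $b_j$. At phases $t\ge2$ the signal follows the $j$th chain from Step 1, and emits $t$ with probability equal to that chain's potential. In all remaining cases it emits a symbol $*$.

Call a sequence $(0,(1,k),2,\dots,L-1)$ a *word*. Given a word and $A\subset[0,L)$, let $\mathbf Q(A)$ be $K^2$ times the product of its $L$ pair matrices. Let $\phi(A)$ be the diagonal entry of $\mathbf Q(A)$ at $(o,o)$. Only $o$ emits $0$, so every row sum of $\mathbf Q(A)$ is $0$ or $\phi(A)$.

Suppose $1\notin A$. The two coordinates then choose their branches and labels independently. The phase-one likelihood multiplied by $K$ has mean at most one, and all later likelihoods are at most one. Considering also the event that both coordinates are plain, we get $(1-d\rho)^2\le\phi(A)\le1$.

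If $1\in A$, the coordinates share their branch and label, so
$$\phi(A)=1-d\rho+\sum_j\rho Kb_j^2\,\Phi_j(A\cap[2,L)).$$
In both cases $\frac34\Psi(A)\le\phi(A)\le\frac32\Psi(A)$ for small $\rho$.

*Step 3: a positive model.* Mix each transition law and each emission law with the uniform law, giving the latter weight $\kappa=\rho^3$. Start the signal from its stationary law. This is a positive stationary HMM, and we draw the observations from it.

In the maximum row sum norm, $\mathbf Q(A)$ changes by $O(\kappa K^2)=O(\rho)$. For small $\rho$ its row sums are therefore at most $2\Psi(A)$, and its diagonal entry at $(o,o)$ is at least $\Psi(A)/2$. The state and observation spaces have size $O(1/\rho)$. So for any observation, a single pair matrix has row sums at most one and diagonal entry at $(o,o)$ at least $\rho^{O(1)}$.

The stationary probabilities of consecutive phases differ by at most $\kappa$, so $\pi_0(o)=1/L+O(\kappa)$. Started from $o$, the model emits a word with probability $1-O(\rho)$. Words cannot overlap. Let $q_n$ be the number of complete words in $[0,n)$, and let $e_n=n-Lq_n$. By the ergodic theorem, $e_n/n$ converges almost surely to a constant that is $O(\rho)$.

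For $A\subset[0,n)$, let $\Psi_n(A)$ be the product, over these words, of $\Psi$ evaluated at the part of $A$ in the word, shifted to $[0,L)$. Apply Remark 1 to the numerator and denominator of $F_n^{\mathbf 1}(A)=\Phi_n^{\mathbf 1}(A)/\Phi_n^{\mathbf 1}(\emptyset)$. Uniformly in $A$,
$$\big|\log F_n^{\mathbf 1}(A)-\log\Psi_n(A)\big|\le q_n\log4+e_n\,O(\log(1/\rho))+O(1). \tag{12}$$

*Step 4: averaging over collisions.* We claim that
$$\max\Big\{1,\ M^{-e_n-2q_n}\max_j\big(w_jp_\theta(A_j)\big)^{q_n}\Big\}\le\sum_AP_\theta^n(A)\Psi_n(A)\le\Big(1+\sum_jw_jp_\theta(A_j)\Big)^{q_n}. \tag{13}$$
For the upper bound, reveal the collisions backwards in time. Given everything later than a word, the probability of seeing $A_j$ in its phases $1,\dots,L-1$ is at most $p_\theta(A_j)$. For the lower bound, first note that $\Psi_n\ge1$. Then apply (5) to the set consisting of $\{0\}\cup A_j$ in every word, together with all times outside words.

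The proof of Theorem 2(a) showed that $\Lambda_\theta=\lim n^{-1}\log B_n$. Combining (11)–(13),
$$\limsup_{\rho\to0}\Big|\Lambda_\theta-\max\{0,\max_j(c_j+v_\theta^j)\}\Big|\le\eta+L^{-1}\log\big(4(d+1)M^2\big).$$
The right side can be made arbitrarily small. ∎

## 5. Errors with finitely many groups

### 5.1. Statement of the result and the model

**Theorem 3.** *Fix $M\ge2$ and $0<\eta<H/2$. There are a positive HMM, a periodic observation sequence and constants $c,C,m_0>0$ with the following properties.*

(a) *For the IBPF, for all $m,n\ge1$,*
$$\mathbb E\big[(Z_n^N-1)^2\big]+\mathbb E\big[\|\pi_n^N-\pi_n\|^2\big]\le Ce^{\eta n}/m.$$

(b) *For the LEPF with any $1\le\theta<M$, whenever $m_0\le m\le e^{(H-\eta)n}$,*
$$\mathbb P\big(Z_n^N\ge e^{-cn}\big)\le Ce^{-cn},\qquad\frac1n\sum_{t<n}\mathbb E\|\pi_t^N-\pi_t\|\ge c-\frac Cn.$$

**Remark 3.** The constant $H$ cannot be increased. By Remark 2, in any model satisfying (a) the LEPF has $\mathbb E[(Z_n^N-1)^2]\le Ce^{(H+\eta)n}/m$. Also, letting $n\to\infty$ in (b) rules out time-uniform convergence at any rate in this model, a possibility left open in [2, 5].

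The model has a small parameter $a\in(0,1/M)$, a large integer $\ell$ and a small parameter $\kappa$, chosen in that order. Put
$$s=\lfloor a\ell\rfloor,\qquad T=\ell+s,\qquad L=T+2,\qquad w=e^{H(\ell-2s)}.$$

We first describe the case $\kappa=0$. The state records a phase, which cycles through $-1,0,\dots,T$. Phase $-1$ has a single state $o$. At the other phases the state also has a type, *carrier* or *donor*. From $o$ the signal becomes a carrier. On entering each of the phases $1,\dots,2s$, a carrier becomes a donor with probability $1/2$. Types do not otherwise change before the return to $o$.

Time $n$ has phase $(n\bmod L)-1$, and $g_n$ vanishes on states with any other phase. On states with the correct phase it equals one, with two exceptions:

- At phase $\ell$, donors have potential $w$.
- At phase $T$, donors have potential $0$ and carriers have potential $4^s$.

For $\kappa>0$, mix each transition law with the uniform law, giving the latter weight $\kappa$. Add $\kappa$ to each potential and take $\pi_0$ uniform. As explained in Section 2.1, this gives a positive HMM with periodic observations.

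When $\kappa=0$, the total mass started from $o$ equals one after each period and is at least one in between. Hence, for all $\kappa$,
$$\gamma_n(\mathbf 1)\ge\pi_0(o)(1-\kappa)^n. \tag{14}$$

The purpose of the construction is as follows. By phase $\ell$ an isolated group has almost certainly settled on one type, so rewarding donors does not harm its carriers. With exchange, a carrier usually has a donor within reach. The donor's offspring displace it, and are then removed at phase $T$.

### 5.2. Proof of Theorem 3

The main estimate, proved in Section 5.3, concerns a single period.

**Proposition 2.** *Put $\beta=1-1/\ell$. Take $a$ sufficiently small, then $\ell$ sufficiently large, then $\kappa$ sufficiently small. Let $m>L$ and $1\le\theta<M$. If the LEPF starts a period with arbitrary states and non-negative weights $W^i$, its weights $\widehat W^i$ at the start of the next period satisfy*
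$$\mathbb E\sum_i(\widehat W^i)^\beta\le e^{-H+\eta/4}\sum_i(W^i)^\beta.$$

*Proof of Theorem 3.* (a) Take $\kappa=0$ and consider one period, with collisions at the set of phases $A$. The product of the pair matrices has row sums at most
$$4^s\big(1+w\,\mathbb I[A\cap[2s,\ell]=\emptyset]\big).$$
Indeed, $X$ must remain a carrier, which has probability $4^{-s}$. The two potentials at phase $T$ contribute at most $16^s$. Finally, $X'$ can collect the factor $w$ only if $A$ misses $[2s,\ell]$.

For the IBPF, collisions are independent and have probability $1/M$, for every $m\ge1$. The mean of the displayed bound is therefore at most $2\cdot4^s$. For small $\kappa$, the largest row sum has mean at most $3\cdot4^s$. Remark 1 and (14) give
$$B_n\le C(3\cdot4^s)^{n/L}(1-\kappa)^{-2n}\le Ce^{\eta n}$$
for $a$ small, $\ell$ large and $\kappa$ small. By Lemma 4, $V_n(\alpha_0,\varphi)\le C\|\varphi\|_\infty^2e^{\eta n}$. Part (a) follows, because $\mathbb X$ is finite and
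$$|\pi_n^N(\overline\varphi)|\le|\overline\Gamma_n^N(\overline\varphi)|+\|\overline\varphi\|_\infty|Z_n^N-1|.$$

(b) Take $m_0=L+1$ and iterate Proposition 2. An incomplete period increases $\sum_i(W^i)^\beta$ by at most a constant factor. Using subadditivity of $x\mapsto x^\beta$ and (14),
$$\mathbb E\big[(Z_n^N)^\beta\big]\le C\,m^{1/\ell}(1-\kappa)^{-n}e^{-(H-\eta/4)n/L}.$$
The parameters can be chosen so that $(H-\eta/4)\ell/L\ge H-\eta/2$ and $(1-\kappa)^{-\ell}\le e^{\eta/4}$. For $m\le e^{(H-\eta)n}$ we then have
$$\mathbb E\big[(Z_n^N)^\beta\big]\le Ce^{-\eta n/(4\ell)}.$$
Markov's inequality gives the first assertion. Jensen's inequality gives $\mathbb E\log Z_n^N\le C-\eta n/(4\ell)$. On the other hand, double stochasticity and (1) give
$$\log Z_n^N=\sum_{t<n}\log\frac{\pi_t^N(g_t)}{\pi_t(g_t)}\ge-\delta\sum_{t<n}\|\pi_t^N-\pi_t\|.$$
This proves the second assertion. ∎

### 5.3. Contraction over one period

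*Proof of Proposition 2.* In Steps 1–4 we take $\kappa=0$ and index time by phase. Particles of weight zero have no influence and may be given any state. All $o(\cdot)$ terms refer to $\ell\to\infty$ with $a$ fixed, and are uniform in $m$ and in the initial configuration. Put
$$p=\theta/M,\qquad q=p-a(1-p)\in(0,p).$$
Let $b_t$ be the $\mathrm{Binomial}(t,p)$ mass function. Let $\mathrm{kl}(q,p)$ be the relative entropy of $\mathrm{Bernoulli}(q)$ with respect to $\mathrm{Bernoulli}(p)$.

*Step 1: weights and ancestral lines.* At phase $0$, every particle of positive weight is a carrier, and the particles in group $k$ have a common deterministic weight $U_0(k)$. Define
$$U_t(k)=\sum_zb_t(z)U_0(k+z),$$
and write $U_t^i=U_t(k)$ for $i\in G_k$. For $t\le\ell$ we have $W_t^i=U_t^i$. Up to phase $\ell$, the parent choices are therefore independent, with deterministic probabilities $\alpha_\theta^{ij}U_{t-1}^j/U_t^i$.

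Attach an independent fair coin to each particle at each of the phases $1,\dots,2s$. A particle at phase $\ell$ is a carrier exactly when all $2s$ coins on its ancestral line show heads.

Fix a particle $i$ at phase $T$, and label its group $0$. Put $U=U_T(0)$ and $\xi_i=W_T^ig_T(\zeta_T^i)$. If $U=0$ then $\xi_i=0$, so assume $U>0$. The weight
$$W_T^i=\sum_j(\alpha_\theta^s)^{ij}U_\ell^jg_\ell(\zeta_\ell^j)\ge U$$
is determined by the history up to phase $\ell$. Given that history, particle $i$ is a carrier with probability $U^c/W_T^i$, where
$$U^c=\sum_j(\alpha_\theta^s)^{ij}U_\ell^j\,\mathbb I[\zeta_\ell^j\text{ is a carrier}],\qquad\mathbb EU^c=4^{-s}U.$$
Consequently
$$\mathbb E\xi_i^\beta\le4^s\,\mathbb E\big[U^c(W_T^i)^{-1/\ell}\big]\le U^\beta. \tag{15}$$

Let $U^*=\max_{0\le z\le T}U_0(z)$, and call $i$ *good* if $U\ge\ell^{-3}U^*$. Steps 2 and 3 improve (15) for good $i$.

*Step 2: two ancestral lines that stay apart.* Draw a particle $j^\circ$ at phase $\ell$, independently of everything else, with probabilities $(\alpha_\theta^s)^{ij}U_\ell^j/U$. Its ancestor at phase $t$ lies in group $z$ with probability
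$$b_{T-t}(z)U_t(z)/U\le\ell^3b_{T-t}(z).$$
By Hoeffding's inequality, with probability $1-o(1)$ these groups satisfy
$$|z-p(T-t)|\le\ell^{2/3} \tag{16}$$
for all $t\in[0,\ell]$. Taking $t=0$ shows, for large $\ell$, that $U_0(y)\ge U/2$ for some $y$ with $|y-pT|\le\ell^{2/3}$.

Let $j^*$ be the first particle of group $s$ at phase $\ell$. Passing through the first particles of groups $1,\dots,s$ shows that $(\alpha_\theta^s)^{ij^*}\ge M^{-s}$. Since $y-s=q\ell+o(\ell)$, Stirling's formula gives
$$U_\ell(s)\ge b_\ell(y-s)U_0(y)\ge U\exp\{-\ell\,\mathrm{kl}(q,p)-o(\ell)\}. \tag{17}$$

The ancestor of $j^*$ at phase $t$ lies in group $z$ with probability $b_{\ell-t}(z-s)U_t(z)/U_\ell(s)$. Whenever this is non-zero, $U_t(z)\le U^*\le\ell^3U$. If $z$ satisfies (16), then $x=z-s$ equals $q\ell-pt+o(\ell)$. Because $\mathrm{Binomial}(\ell-t,q)$ probabilities are at most one,
$$b_{\ell-t}(x)\le\Big(\frac pq\Big)^x\Big(\frac{1-p}{1-q}\Big)^{\ell-t-x}=\exp\{-\ell\,\mathrm{kl}(q,p)-t\,\mathrm{kl}(p,q)+o(\ell)\}.$$
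With (17), this bounds the probability by $\exp\{-t\,\mathrm{kl}(p,q)+o(\ell)\}$. The sum over $t\in[s,\ell]$ and over $z$ satisfying (16) is $o(1)$.

The groups $0,\dots,T$ are distinct because $m>L$. Hence, with probability $1-o(1)$, the ancestral lines of $j^\circ$ and $j^*$ are disjoint throughout $[s,\ell]$.

*Step 3: a donor is within reach.* When the lines are disjoint on $[s,\ell]$, both particles are carriers only if at least $3s$ distinct coins show heads. In any case $2s$ heads are needed. The coins are independent of the lines, so
$$\mathbb E\big[U^c\,\mathbb I[j^*\text{ is a carrier}]\big]=U\,\mathbb P(j^\circ,j^*\text{ are carriers})\le4^{-s}U\,(2^{-s}+o(1)).$$
If $j^*$ is a donor, then (17) gives
$$W_T^i\ge wM^{-s}U_\ell(s)\ge Ue^{\ell H_a-o(\ell)},\qquad H_a=(1-2a)H-a\log M-\mathrm{kl}(q,p).$$
Split the middle expression in (15) according to the type of $j^*$. For good $i$ we obtain
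$$\mathbb E\xi_i^\beta\le\big(e^{-H_a}+o(1)\big)U^\beta. \tag{18}$$

*Step 4: summation.* If $i$ is not good, (15) gives $\mathbb E\xi_i^\beta\le\ell^{-3\beta}\sum_{z=0}^TU_0(z)^\beta$. Also
$$\sum_kU_T(k)^\beta\le\sum_zb_T(z)^\beta\sum_kU_0(k)^\beta\le(T+1)^{1/\ell}\sum_kU_0(k)^\beta.$$
Now $(T+1)^{1/\ell}\to1$ and $(T+1)\ell^{-3\beta}\to0$. Together with (18), these bounds give
$$\sum_i\mathbb E\xi_i^\beta\le\big(e^{-H_a}+o(1)\big)\sum_i(U_0^i)^\beta.$$
Multiplying a non-negative vector by $\alpha_\theta$ increases the sum of its $\beta$th powers by a factor of at most $M^{1/\ell}$. Apply this to the first and last steps of the period. We conclude that
$$\mathbb E\sum_i(\widehat W^i)^\beta\le\big(e^{-H_a}+o(1)\big)\sum_i(W^i)^\beta.$$
Since $H_a\to H$ as $a\to0$, the factor is at most $e^{-H+\eta/8}$ for small $a$ and large $\ell$. This holds simultaneously for the finitely many values of $\theta$.

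*Step 5: positive $\kappa$.* Fix $a$ and $\ell$. Represent each particle by the vector $\omega^j=W^j\delta_{\zeta^j}\in\mathbb R_+^{\mathbb X}$. A step of the algorithm forms $\nu^i=\sum_j\alpha_\theta^{ij}\omega^jQ$, where $Q$ is the current kernel. It then outputs $\nu^i(\mathbf 1)\delta_x$ with probability $\nu^i(x)/\nu^i(\mathbf 1)$, or outputs zero if $\nu^i=0$. This law is weakly continuous in $\nu^i$, including at zero.

By induction over the $L$ steps, $\mathbb E(\widehat W^i)^\beta$ is jointly continuous in $\kappa$ and the initial vectors. It depends only on the vectors in $L+1$ consecutive groups, is homogeneous of degree $\beta$ in them, and does not depend on $m>L$. By compactness, its difference from the value at $\kappa=0$ is at most $\chi(\kappa)\max_j(W^j)^\beta$. Here the maximum is over those groups, and $\chi(\kappa)\to0$ as $\kappa\to0$.

Summing over $i$ adds at most $M(L+1)\chi(\kappa)$ to the factor in Step 4. For small $\kappa$, the total is at most $e^{-H+\eta/4}$. ∎

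## 6. Interpretation of results and discussion

### 6.1. Two simple models

Exchange makes collisions less frequent. When the hidden states are independent, each collision multiplies the second moment by the same factor, so exchange can only help. The next proposition confirms the numerical finding of [2, Section 6.1] on the best value of $\theta$.

**Proposition 3.** *If $f(x,\cdot)=\pi_0$ and $g_n=g$ for all $x$ and $n$, then $\sigma_n^2(\theta)$ is a non-increasing function of $\theta(M-\theta)$. In particular it is minimised at $\theta=\lfloor M/2\rfloor$.*

The proof is in the Appendix.

When the signal has memory, a collision can instead protect a state that is temporarily disfavoured, by removing its competitors from the same resampling pool. This already happens with Gaussian observations. Take a constant signal $X\sim\mathcal N(0,1)$ observed in $\mathcal N(0,v)$ noise, and let $\varphi$ be the sign function. Suppose that all observations are zero except for two outliers, $y_{n-1}=bv$ and $y_n=-bv$.

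As $v\to\infty$, dominated convergence shows that $F_{n+1}^\varphi(A)$ tends to $0$ if $A=\emptyset$, to $e^{b^2}$ if $\min A=n$, and to $1$ otherwise. By (3),
$$\sigma_{n+1}^2(\theta)\longrightarrow\sum_{t=0}^{n+1}\overline\tau_\theta(t)+(e^{b^2}-1)\overline\tau_\theta(n).$$
Letting $b\to\infty$, the ratio of the LEPF variance to the IBPF variance tends to $\overline\tau_\theta(n)e^{Hn}$. This is within a constant factor of the worst case in Theorem 1(b).

### 6.2. Concluding remarks

The possible gains and losses depend differently on $\theta$. The worst loss in growth rate is $H$ for every $\theta\ge1$. By (6), the best gain is of order $1/M$ for $\theta=1$ and of order one for $\theta=\lfloor M/2\rfloor$. For the value $M=20$ used in [2], we have $H\approx0.051$, while $0.052<\widetilde H_1<0.106$ and $0.37<\widetilde H_{10}<0.75$. Exchanging half of the particles thus allows a much larger gain with no increase in the worst exponent of loss.

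Our extremal models have state spaces and mixing constants that depend on $M$ and on the desired accuracy, and these can be large. We have not determined the sharp comparison when $\delta$ and $\epsilon$ in (1) are prescribed. Theorem 2 allows observations drawn from the model, whereas Theorem 3 uses a chosen periodic sequence. Whether an exponential loss can occur in typical runs under a correctly specified model is not settled here.

## Appendix A. Auxiliary proofs

*Proof of Lemma 2.* At each backward step, the group index of each chain increases by one with probability $\theta/M$ and is otherwise unchanged. The difference $D_t$ of the two group indices after $t$ steps is therefore a random walk. It has steps $\pm1$, each with probability $u=\theta(M-\theta)/M^2\le1/4$, and otherwise stays put.

From $D\neq0$, the chains choose from disjoint sets and cannot collide. From $D=0$, they collide with probability $1/M$. They remain at $D=0$ without colliding with probability
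$$1-2u-1/M=(1-1/M)(1-r_\theta).$$
This proves (ii), and all of (i) except supermultiplicativity. For that, observe that from any value of $D$ the time to the next collision is the hitting time of zero plus an independent gap. It exceeds $\ell'$ with probability at least $\overline\tau_\theta(\ell')$.

For (iii), a collision occurs at step $t\ge1$ with probability $\mathbb P(D_{t-1}=0)/M$, and
$$\mathbb P(D_t=0)=\frac1{2\pi}\int_{-\pi}^\pi\big(1-2u(1-\cos x)\big)^t\,dx. \tag{19}$$
The renewal generating function is therefore
$$\mathcal U(z)=1+\frac{z}{M\sqrt{(1-z)(1-z+4uz)}}.$$
As $z\uparrow1$,
$$\sum_{n\ge0}\overline\tau_\theta(n)z^n=\frac1{(1-z)\,\mathcal U(z)}\sim2\sqrt{\theta(M-\theta)}\,(1-z)^{-1/2}.$$
A monotone sequence whose generating function is asymptotic to $c(1-z)^{-1/2}$ is itself asymptotic to $c/\sqrt{\pi n}$ [15, Section XIII.5]. This gives the first claim.

For the second, let $j=\ell-3$. Require $D$ to step to $1$, make $j$ steps that stay positive and end at $1$, and step to $0$. Then require a collision. Every bridge of length $j\ge1$ has a cyclic rotation that stays non-negative, so
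$$\tau_\theta(\ell)\ge\frac{u^2}{M}\cdot\frac{\mathbb P(D_j=0)}{\max(j,1)}.$$
By (19), $\mathbb P(D_j=0)$ is bounded below by a positive multiple of $(j+1)^{-1/2}$. ∎

*Proof of Proposition 3.* Put $c=\pi_0(g^2)/\pi_0(g)^2-1\ge0$. By [2, Section 5], or directly from (3),
$$\frac{\sigma_n^2(\theta)}{\pi_0(\overline\varphi^2)}=\sum_AP_\theta^n(A)(1+c)^{|A|}=\sum_{B\subset[0,n)}c^{|B|}\,P_\theta^n(\{A:A\supset B\}),$$
the case $\pi_0(\overline\varphi^2)=0$ being trivial. By the renewal property, the last probability is the product of $\mathbb P(D_{\ell-1}=0)/M$ over the gaps $\ell$ of $B\cup\{n\}$. For $u\in[0,1/4]$, the base of the power in (19) is non-negative and non-increasing in $u$. Each factor is therefore non-increasing in $\theta(M-\theta)$. ∎
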